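# Spanning Trees that Preserve the Efficient Frontier of Covering Tree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted covering tree problems are easy on tree networks and NP-hard in general. We ask how much is lost when a general network is first replaced by one of its spanning trees. For the anchored problem, the tree is required to provide, at every budget, all the cover that the network provides, once the budget is multiplied by $\alpha$ and service distances by $\beta$. If the network is complete and obeys the triangle inequality, constant $\alpha$ and $\beta$ suffice for any one attenuation function. In general networks they do not, even for a function with two steps. If one tree is to serve all service distances and $\beta$ is fixed, the worst-case $\alpha$ grows at least as a power of the number of nodes. Upper and lower bounds show that the exponent is $\beta^{-1+o(1)}$ as $\beta\to\infty$.

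**Key Words:** location, tree covering, efficient frontier, spanning trees.

**AMS subject classification:** 90B80, 90C27, 90C35.

## 1 Introduction

Hutson and ReVelle (1989, 1993) introduced the problems of choosing a subtree of a network so as to balance its cost against the population it covers, either directly or from within a service distance $S$. When the underlying network is itself a tree, fast algorithms are available for a weighted sum of the two objectives (Church and Current, 1993; Kim et al., 1996; Boffey, 1998; Spoerhase, 2010). Boffey (1998) also allowed cover to be attenuated by distance. He observed that applications give little reason for the underlying network to be a tree, and showed that the problem is NP-hard without this assumption.

A planner may nevertheless impose the assumption, by fixing a spanning tree as a master plan and deciding later how much of it to build. This paper asks what that restriction costs when the spanning tree is chosen as well as possible.

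Let $N=(V,E)$ be a connected undirected network with $n\ge2$ nodes, positive arc lengths, populations $c_v\ge0$ and an anchor node $\mathcal A$. A subtree $X$ is *anchored* if it contains $\mathcal A$, and its cost is its length $\ell(X)$. Distance in a connected spanning subnetwork $G$ is denoted by $d_G$, with $d=d_N$. An *attenuation function* is a nonincreasing function $h:[0,\infty)\to[0,1]$ with $h(0)=1$. Indirect cover with service distance $S$ corresponds to the indicator function $\mathbf 1_S$ of $[0,S]$, and direct cover to $\mathbf 1_0$. All efficient combinations of cost and cover are described by

$$C_G(B,h)=\max\Big\{\sum_{v\in V}c_v\,h(d_G(v,X))\ :\ X\text{ an anchored subtree of }G,\ \ell(X)\le B\Big\}.$$

Note that both the facility and the journeys to it are confined to $G$.

**Definition 1.1.** Let $\alpha,\beta\ge1$ and $h_\beta(x)=h(x/\beta)$. A spanning tree $T$ of $N$ is *$(\alpha,\beta)$-faithful for $h$* if

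$$C_T(\alpha B,h_\beta)\ge C_N(B,h)\qquad\text{for all }B\ge0.$$

The tree may depend on the populations and the anchor, but not on the budget. No cover may be lost. In particular, for every weight $0<w<1$, the maximum of $w\cdot\text{cover}-(1-w)\cdot\text{cost}/\alpha$ on $T$ under $h_\beta$ is at least the maximum of $w\cdot\text{cover}-(1-w)\cdot\text{cost}$ on $N$ under $h$.

For direct cover a $(4,1)$-faithful tree is obtained by successively attaching optimal solutions for doubling budgets, a standard device in incremental optimization (Lin et al., 2010; see also Disser et al., 2024). With indirect cover, the arcs attached for one budget may cut off the access routes needed for another.

Two earlier results come closest to this difficulty. Khuller et al. (1995) found a spanning tree that is nearly of minimum length and nearly preserves distances to a root, which deals with the two ends of the frontier. Goel and Post (2012) found one tree that is within a constant factor of optimal for every weighted sum of facility length and *total* distance travelled. A bound on total distance, however, does not preserve the population within a given distance. Among other related work, Marathe et al. (1996) studied service constraints for a single solution, and the universal Steiner trees of Busch et al. (2023) approximate the cost of connecting every node set. We know of no previous bounds for the whole frontier of indirect or attenuated cover.

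It will be shown here that the answer depends sharply on the network.

1. If $N$ is complete and obeys the triangle inequality, every $h$ has an $(O(1),O(1))$-faithful tree. A single tree is $(O(\log n),O(1))$-faithful for all $h$.
2. For general networks no constants suffice, even when $h$ has two steps and deleting the anchor leaves a tree.
3. Let $\alpha(n,\beta)$ be the infimum of those $\alpha$ for which every network with at most $n$ nodes has one spanning tree that is $(\alpha,\beta)$-faithful for all the functions $\mathbf 1_S$. For each sufficiently large fixed $\beta$ and all sufficiently large $n$,
$$n^{\Omega(1/(\beta\log\beta))}\ \le\ \alpha(n,\beta)\ \le\ n^{2^{O(\sqrt{\log\beta})}/\beta}.$$
The tree giving the upper bound is faithful for all $h$.

In the next section the question is reduced to one about distances alone. Section 3 treats complete networks and section 4 general networks. Lower bounds are given in section 5, and section 6 considers computation. Logarithms are to base 2 unless otherwise indicated.

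## 2 Reduction to a Tracking Problem

In sections 2–4 lengths are scaled so that every arc is longer than 1.

**Definition 2.1.** For $M\ge2$, an *$M$-sequence* is a sequence of anchored subtrees $O_0,\dots,O_m$ of $N$ such that $\ell(O_a)\le M^a$ and $O_m$ spans $N$. (Thus $O_0=\{\mathcal A\}$.) A spanning tree $T$ *$(\alpha,\beta)$-tracks* the sequence if it has anchored subtrees $X_0=\{\mathcal A\},X_1,\dots,X_m$ with

$$\ell(X_a)\le\alpha M^a,\qquad d_T(v,X_a)\le\beta\,d(v,O_a)\qquad\text{for all }a\text{ and all }v\in V.$$

Put $W=\lceil\log n\rceil+2$. We first note that one subtree can serve all service distances.

**Lemma 2.1.** *For every $B>0$ there is an anchored subtree $Y(B)$, of length at most $WB$, such that for every $S\ge0$ the population within distance $2S$ of $Y(B)$ is at least $C_N(B,\mathbf 1_S)$.*

*Proof.* Take an optimal solution for budget $2B$ and direct cover. Take also optimal solutions for budget $B$ and the service distances $B/2^k$, $0\le k<\lceil\log n\rceil$. Let $Y(B)$ be a spanning tree of their union.

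If $S\le B/n$, joining all covered nodes to a solution costs at most $B$, so $C_N(B,\mathbf 1_S)\le C_N(2B,\mathbf 1_0)$. If $B/n<S\le B$, one of the chosen service distances lies in $[S,2S)$. If $S>B$, every node covered by a solution of length at most $B$ is within $2S$ of $\mathcal A$. ∎

**Lemma 2.2.** *Suppose that every $M$-sequence in $N$ is $(\alpha,\beta)$-tracked by some spanning tree. Then:*

*(1) for each $h$, some spanning tree is $(M\alpha,\beta)$-faithful for $h$;*

*(2) some spanning tree is $(MW\alpha,2\beta)$-faithful for all $h$.*

*Proof.* Choose $m$ with $M^m$ at least the total length of $N$, and let $O_m$ be any spanning tree. If $B\le1$ the only feasible solution in $N$ is $\{\mathcal A\}$, and $X_0$ gives the required cover. So suppose $B>1$.

For (1), let $O_a$ be optimal for $h$ and budget $M^a$, for $a<m$. Take the least $a\le m$ with $M^a\ge B$, or $a=m$ if there is none. Then $\ell(X_a)\le\alpha MB$. The cover of $X_a$ under $h_\beta$ is at least that of $O_a$ under $h$, which is at least $C_N(B,h)$.

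For (2), let $O_a=Y(M^a/W)$ for $a<m$, and select $a$ as before with $WB$ in place of $B$. Let $X$ be any anchored subtree of $N$ of length at most $B$. By Lemma 2.1,

$$\sum_v c_v\,h\big(d(v,O_a)/2\big)\ \ge\ \sum_v c_v\,h\big(d(v,X)\big)$$

whenever $h=\mathbf 1_S$. On the finitely many arguments occurring here, every attenuation function is a nonnegative combination of such indicators. The inequality therefore holds for all $h$, and $X_a$ gives the required cover under $h_{2\beta}$. ∎

## 3 Complete Networks

**Theorem 3.1.** *There are absolute constants $\alpha_0,\beta_0$ such that, if $N$ is complete and obeys the triangle inequality, then:*

*(1) for each $h$, some spanning tree is $(\alpha_0,\beta_0)$-faithful for $h$;*

*(2) some spanning tree is $(\alpha_0\log n,\beta_0)$-faithful for all $h$.*

A customer will move in steps of geometrically increasing size, each time to a nearby $O_b$ of small index. To make the routes form a tree we use separate copies of $O_b$ for different step sizes. The point is to choose the destinations so that few copies have to be paid for. The copies are removed at the end by the following result of Gupta (2001): *for any weighted tree $T'$ and subset $V$ of its nodes, one can construct in polynomial time a weighted tree $T''$ on node set $V$ with $d_{T'}\le d_{T''}\le8d_{T'}$ on $V$.*

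*Proof.* By Lemma 2.2 it suffices to track any 4-sequence with constant factors.

Regard arcs as line segments, so that $d$ is defined between all points of $N$. Let $\gamma_b(t)$, $t\ge0$, be a unit speed depth-first tour of $O_b$ that starts at $\mathcal A$ and remains there on completion. Thus $\gamma_b(t)=\mathcal A$ for $t\ge2\cdot4^b$. For $b\ge1$ put

$$g_b(x)=\min_{b'<b}d(x,O_{b'}).$$

This function is 1-Lipschitz and vanishes at $\mathcal A$.

*Cells and successors.* A *cell* $z$ consists of a level $b\in\{1,\dots,m\}$, a size $r_z$ that is an integer power of 10, and an interval $I_z=[kr_z,(k+1)r_z)$ with $k\ge0$ an integer. Its position is $x_z=\gamma_b(kr_z)$. The anchor is regarded as one further cell, of level 0.

For a cell $z$ of level $b\ge1$, put $r=10r_z$. Let $a(z)\le b$ be the least $a$ with $d(x_z,O_a)\le r$, and let $b'$ be the least minimizer of

$$d(x_z,O_{b'})+2r\cdot2^{\,b'-a(z)},\qquad0\le b'\le a(z).$$

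If $b'=0$, the *successor* $z'$ of $z$ is $\mathcal A$. Otherwise choose $t$ such that $\gamma_{b'}(t)$ is a point of $O_{b'}$ nearest to $x_z$, taking $t=kr_z$ if $b'=b$. Then $z'$ is the cell of level $b'$ and size $r$ whose interval contains $t$.

Comparing $b'$ with $a(z)$ gives

$$d(x_z,O_{b'})\le3r,\qquad d(x_z,x_{z'})\le4r.\tag{1}$$

Comparing it with any $b''<b'$ gives $d(x_z,O_{b''})>d(x_z,O_{b'})+r2^{\,b'-a(z)}$. Hence, if $b'\ge1$,

$$g_{b'}(\gamma_{b'}(t))>r\,2^{\,b'-a(z)}.\tag{2}$$

Let $\mathcal C_a$ consist of $\mathcal A$ and the cells $z$ of levels $1\le b\le a$ for which

$$g_b(\gamma_b(t))>r_z2^{\,b-a}\quad\text{for some }t\in I_z.\tag{3}$$

By (2), $a(z)\le a$ implies $z'\in\mathcal C_a$. In particular, $\mathcal C_a$ is closed under taking successors.

*An auxiliary tree.* Fix a power of ten $r_0\le1/n$. For a node $v\ne\mathcal A$, let $b$ be least with $v\in O_b$. Let $z(v)$ be a cell of level $b$ and size $r_0$ whose interval contains a time at which $\gamma_b$ visits $v$. Since $g_b(v)>1$, we have $z(v)\in\mathcal C_a$ whenever $v\in O_a$.

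Retain only the cells on the successor chains starting at the $z(v)$. Each chain ends at $\mathcal A$, because $a(z)=0$ for sufficiently large cells. Join $v$ to $z(v)$ by an arc of length $r_0$, and each cell $z\neq\mathcal A$ to its successor by an arc of length $40r_z$. This gives a finite tree $T_1$. By (1), each of its arcs is at least as long as the distance between the positions of its ends. The cell of size $r$ on the chain of $v$ is within $5r$ of $v$ in $T_1$.

Suppose $R=d(v,O_a)>0$, so that $R>1$. Let $r$ be the least power of ten with $5r\ge R$; then $r_0\le r<2R$. If the chain of $v$ contains a cell $z$ of size $r$, then $d(x_z,O_a)\le5r+R\le10r$, and so $z'\in\mathcal C_a$. Otherwise the chain has already reached $\mathcal A$. In either case

$$d_{T_1}(v,\mathcal C_a)\le45r\le90\,d(v,O_a).\tag{4}$$

*Folding.* Call a cell an *exit* if its successor has a lower level. Group together the cells whose chains have the same first exit $w$. They form a subtree of $T_1$, they have the level of $w$, and their intervals lie in $I_w$. Replace this subtree by a path along $I_w$, of length at most $r_w$, placing each cell at the left end of its interval. Arcs entering or leaving the group are kept.

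The result is a tree $T_2$. Consecutive cells $z,z'$ of a group are now at most $10r_z$ apart, so no distance has increased. Each $\gamma_b$ is 1-Lipschitz, so $d_{T_2}\ge d$ on $V$.

Let $X'_a$ consist of $\mathcal A$, the path and outgoing arc of each exit in $\mathcal C_a$, and the arcs $v\,z(v)$ for nodes $v\in O_a\setminus\{\mathcal A\}$. Since $\mathcal C_a$ is closed under successors, $X'_a$ is an anchored subtree containing all retained cells of $\mathcal C_a$. By (4), for all $v\in V$,

$$d_{T_2}(v,X'_a)\le90\,d(v,O_a),\qquad\ell(X'_a)\le1+41\sum_{\text{exits }w\in\mathcal C_a}r_w.\tag{5}$$

*Counting exits.* Fix a level $b=a-D\ge1$ and put $\varepsilon=2^{-D}$. For each exit $w\in\mathcal C_a$ of this level, take $t_w$ as in (3) and put $J_w=[t_w,t_w+\varepsilon r_w/2]$. By (1), $g_b(x_w)\le30r_w$. Therefore

$$\varepsilon r_w/2<g_b(\gamma_b(t))\le32r_w\qquad\text{for all }t\in J_w.$$

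The first inequality shows that $J_w\subseteq[0,2\cdot4^b]$. For a given $t$, the two inequalities confine $r_w$ to a range of ratio $2^{D+6}$, which contains at most $D+3$ powers of ten. For each size, $t$ lies in at most two of the $J_w$. It follows that $\sum_w\varepsilon r_w/2\le2(D+3)\cdot2\cdot4^b$, that is,

$$\sum_wr_w\le8(D+3)2^{-D}4^a.$$

Summing over $D\ge0$ gives at most $64\cdot4^a$, and so $\ell(X'_a)\le2625\cdot4^a$.

*Removing the copies.* Apply Gupta's theorem to $T_2$ and $V$, and give each resulting arc $uv$ its true length $d(u,v)$. This lengthens no arc, since $d\le d_{T_2}$. As $N$ is complete and obeys the triangle inequality, we obtain a spanning tree $T$ of $N$ with $d_T\le8d_{T_2}$.

Fix $a$. Let $p(v)$ be the point of $X'_a$ nearest to $v$ in $T_2$, and let $\delta(v)$ be its distance from $v$. Scan $V$ in order of nondecreasing $\delta$, beginning with $\mathcal A$. Keep $v$ unless a node already kept is within $4\delta(v)$ of it in $T_2$. Let $X_a$ be the smallest subtree of $T$ containing the kept nodes. Then $X_0=\{\mathcal A\}$ and $d_T(v,X_a)\le32\delta(v)$ for all $v$.

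If $u$ is kept before $v$, then $d_{T_2}(p(u),p(v))>2\delta(v)\ge\delta(u)+\delta(v)$. For each kept $v\ne\mathcal A$, take the initial segment of length $\delta(v)$ of the path from $p(v)$ to $\mathcal A$. The inequality shows that these segments exist and are disjoint, so their total length is at most $\ell(X'_a)$. The kept nodes are thus spanned in $T_2$ by a subtree of length at most $2\ell(X'_a)$. Listing them along a tour of this subtree, and joining consecutive ones in $T$, gives $\ell(X_a)\le32\ell(X'_a)$. With (5), this shows that $T$ tracks the sequence with constant factors. ∎

## 4 General Networks

In a general network, routes that meet at a node must continue together, and copies are not available. We use instead a routing rule based on distances with additive head starts. Such distances are familiar from graph decomposition (Miller et al., 2013). Here there is one set of head starts for each distance scale, and the main task is to limit interference between scales.

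Let $K\ge2$ be an integer and put

$$p=\lceil\sqrt{\log K}\,\rceil,\qquad Q=2^{p+1},\qquad r_j=Q^j\quad(j\in\mathbb Z).$$

Suppose we are given a chain of node sets $\{\mathcal A\}=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_L=V$. Suppose also that for each scale $j$ we are given a set $\Gamma_j$ of at most $K$ indices, including 0. These specify the members of the chain that matter at scale $j$. Define

$$\lambda_j(s)=|\{k\in\Gamma_j:k<s\}|,\qquad f_j(u)=\min_{0\le s\le L}\{d(u,Z_s)+\lambda_j(s)r_j\}.$$

**Algorithm** {Input: $N$, the chain $(Z_s)$ and the sets $\Gamma_j$.}

**Step 1** (Setup)
Set $T=\{\mathcal A\}$, $s(\mathcal A)=0$ and $j(\mathcal A)=\infty$.

**Step 2** (Start of a walk)
If $T$ spans $N$, stop. Otherwise let $s$ be least with $Z_s\not\subseteq V(T)$, and select $u\in Z_s\setminus V(T)$.

**Step 3** (Scale selection)
Set $s(u)=s$. Let $j(u)$ be the least $j$ with $f_j(u)<\lambda_j(s)r_j$.

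**Step 4** (Move)
Let $s'$ attain the minimum defining $f_{j(u)}(u)$. Traverse the first arc $uu'$ of a shortest path from $u$ to $Z_{s'}$.
If $u'\notin V(T)$, set $u\leftarrow u'$ and go to step 3.
Otherwise add the whole walk to $T$ and go to step 2.

Write $T[Z]$ for the smallest subtree of $T$ containing $Z$.

**Theorem 4.1.** *The algorithm produces a spanning tree $T$ such that, for all $v\in V$, $j\in\mathbb Z$ and $k\in\Gamma_j$,*

$$d(v,Z_k)<r_{j-1}\quad\Longrightarrow\quad d_T(v,T[Z_k])\le2Kr_j.$$

*Proof.* The inequality in step 3 holds for large $j$, since $f_j(u)\le d(u,\mathcal A)$ and $\lambda_j(s)\ge1$. Whenever it holds, a minimizing index satisfies $s'<s$, and so $0<d(u,Z_{s-1})<Kr_j$. Hence $j(u)$ exists and the move is possible.

If $e$ is the length of $uu'$, then $f_{j(u)}(u')\le f_{j(u)}(u)-e$. Thus the pair $(j(u),f_{j(u)}(u))$ decreases lexicographically along a walk. No node is repeated, and a spanning tree results. By construction, $u\in T[Z_k]$ if and only if $s(u)\le k$.

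For each scale $i$ define the potential

$$\phi_i(u)=\min\{f_i(u),\ \lambda_i(s(u))r_i\}\in[0,Kr_i].$$

It equals $\lambda_i(s(u))r_i$ when $i<j(u)$. Let $uu'$ be the arc of $T$ leading from $u$ towards $\mathcal A$, let $e$ be its length, and call $j(u)$ its *scale*. Since $s(u')\le s(u)$ and $f_i$ is 1-Lipschitz,

$$\phi_i(u')-\phi_i(u)\le\begin{cases}0&\text{if }i<j(u),\\-e&\text{if }i=j(u),\\e&\text{if }i>j(u).\end{cases}\tag{6}$$

Follow $T$ from $v$ towards $\mathcal A$ as far as the first node $u^*$ with $j(u^*)>j$. Let $t_i$ be the total length of the arcs of scale $i$ traversed, and let $t_{<i}=\sum_{i'<i}t_{i'}$. Summing (6) gives, for $i\le j$,

$$t_i\le\Delta_i+t_{<i},\qquad\text{where }\Delta_i=\phi_i(v)-\lambda_i(s(u^*))r_i.\tag{7}$$

Hence $t_{<i+1}\le\Delta_i+2t_{<i}$. Now $t_{<i}=0$ for all sufficiently small $i$, $\Delta_i\le Kr_i$, and $Q\ge4$. Therefore

$$d_T(v,u^*)=t_{<j+1}\le\sum_{l\ge0}2^lKr_{j-l}\le2Kr_j.$$

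It remains to show that $s(u^*)\le k$. Suppose not, and put $R=d(v,Z_k)$. Then $\lambda_i(s(u^*))\ge\lambda_i(k)$ for all $i$, with strict inequality for $i=j$ because $k\in\Gamma_j$. Since $\phi_i(v)\le R+\lambda_i(k)r_i$, we obtain $\Delta_i\le R$ for $i<j$, and $\Delta_j\le R-r_j$. Using $t_j\ge0$ in (7),

$$r_j\le R+t_{<j}\le R+\sum_{l\ge1}2^{l-1}\min\{R,Kr_{j-l}\}\le2^pR+Kr_j(2/Q)^{p+1},$$

where the sum has been split after $l=p$. But $(2/Q)^{p+1}=2^{-p(p+1)}\le1/(2K)$. Hence $r_j\le2^{p+1}R=QR$, contrary to $R<r_{j-1}$. ∎

Theorem 4.1 concerns distances only. To control cost we insert well-spaced subsets of each $O_a$ into the chain. Only a few sets then matter at each scale, however widely the arc lengths vary.

**Theorem 4.2.** *Let $n\ge512$ and let $K$ be an integer with $7\le K\le7\log n$. Every network with $n$ nodes has a spanning tree that is $(\alpha,\beta)$-faithful for all $h$, where*

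$$\beta=96\,K\,4^{\sqrt{\log K}},\qquad\alpha=O\big(\beta\,n^{7/K}\log^2n\big).$$

*Proof.* Put $M=\lceil n^{7/K}\rceil$ and consider any $M$-sequence. Note that $Q\le4K\le n/2$.

*The chain.* For $a\ge1$, extend $O_a$ by shortest paths to a subtree $\hat O_a$ containing every node within $M^a/n$ of it. Then $\ell(\hat O_a)\le2M^a$. Put $U_0=\{\mathcal A\}$, $U_a=U_{a-1}\cup V(\hat O_a)$, and

$$I_a=\{i:\ M^a/n<r_i\le2QM^a\}.$$

For $i\in I_a$ in decreasing order, choose a maximal set $\Pi_{a,i}\subseteq V(\hat O_a)$ with pairwise distances at least $r_i$, containing $\mathcal A$ and the previously chosen set. Every node of $\hat O_a$ is at distance less than $r_i$ from $\Pi_{a,i}$. A tour of $\hat O_a$ shows that $|\Pi_{a,i}\setminus\{\mathcal A\}|\le4M^a/r_i$. The largest $i\in I_a$ has $r_i>2M^a$, and for it $\Pi_{a,i}=\{\mathcal A\}$.

The sets $U_a$ and $Z_{a,i}=U_{a-1}\cup\Pi_{a,i}$ form a chain from $\{\mathcal A\}$ to $V$. Let $\Gamma_{i+1}$ index $\{\mathcal A\}$ together with $Z_{a,i}$ and $U_a$ for every $a$ such that $i\in I_a$. There are at most $1+\log_M(2Qn)\le1+2K/7$ such $a$, so $|\Gamma_{i+1}|\le3+4K/7\le K$. Apply Theorem 4.1 and put $X_a=T[U_a]$.

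*Cost.* If $i-1,i\in I_a$, extending $T[Z_{a,i}]$ to $T[Z_{a,i-1}]$ adds length at most

$$(4M^a/r_{i-1})\cdot2Kr_{i+1}=8KQ^2M^a.$$

The least $i\in I_a$ has $r_i\le QM^a/n$. For this $i$, extending $T[Z_{a,i}]$ to $T[U_a]$ adds at most $n\cdot2Kr_{i+1}\le2KQ^2M^a$. Also $|I_a|\le1+\log_Q(2Qn)\le1+\log n$. Summing over the indices up to $a$ gives

$$\ell(X_a)\le16KQ^2(1+\log n)M^a.$$

*Distances.* Since $\{\mathcal A\}$ is indexed at every scale, $d_T(v,\mathcal A)\le2KQ^2d(v,\mathcal A)$ for all $v$. This settles $a=0$.

Let $a\ge1$ and $R=d(v,O_a)$. If $R\le M^a/n$ then $v\in X_a$. Otherwise choose $i$ with $r_{i-1}\le R<r_i$. If $i\in I_a$, then $d_T(v,X_a)\le2Kr_{i+1}\le2KQ^2R$. If $i\notin I_a$, then $R>2M^a$, so $d(v,\mathcal A)\le3R/2$ and $d_T(v,X_a)\le3KQ^2R$.

The result follows from Lemma 2.2(2), since $Q^2\le16\cdot4^{\sqrt{\log K}}$. ∎

In particular, $K=\lfloor7\log n\rfloor$ gives $\alpha=(\log n)^{3+o(1)}$ and $\beta=(\log n)^{1+o(1)}$.

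## 5 Lower Bounds

Both lower bounds use the following network. Given $\alpha,\beta\ge1$, put $D=\beta+1$. Take a complete $M$-ary tree of height $K$, with $M\ge2$ and the leaves at height 0. Arcs between heights $t$ and $t+1$ have length $e_t\ge1$. Join each leaf to a new node $\mathcal A$ by a *spoke* of length $D$. Attach to each leaf $J$ pendant nodes, called *outposts*, by arcs of length $D$. Deleting $\mathcal A$ leaves a tree, and there are at most $(J+3)M^K$ nodes.

For $0\le t<K$, a population $P_t$ is spread evenly over the nodes of height $t$. A population $P^*$ is spread evenly over the outposts. The anchor and the top node have none. Put

$$R_t=D+\sum_{s<t}e_s,\qquad B_t=3R_KM^{K-t-1},\qquad\nu=3\alpha R_K/M.$$

Let $Y_t$ consist of the subtree on the nodes of height greater than $t$, together with one path down to a leaf and its spoke. Then $\ell(Y_t)\le B_t$, and every node of height $t$ is within $e_t$ of $Y_t$. Every outpost is within $2D$ of $\mathcal A$.

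Now let $T$ be a spanning tree. A node of height $t<K$ *climbs* if its path to $\mathcal A$ in $T$ begins with the arc to its parent. Let $q_t$ be the fraction of the nodes of height $t$ that do not climb. Competing with the $Y_t$ will force almost all nodes to climb, and this will leave most outposts far from the anchor.

The *branch* of a node consists of that node, its descendants and their outposts.

**Lemma 5.1.** *Let $t<K$ and let $X$ be an anchored subtree of $T$ with $\ell(X)\le\alpha B_t$. Then:*

*(1) $X$ has at most $\nu M^{K-t}$ nodes other than $\mathcal A$;*

*(2) a fraction at least $q_t-\nu$ of the nodes of height $t$ have $d_T(\cdot,X)\ge R_t$;*

*(3) a fraction at most $\nu+\sum_{s<t}q_s$ of the outposts have $d_T(\cdot,X)<R_t$.*

*Proof.* Part (1) holds because all arcs have length at least 1. Hence $X$ meets at most a fraction $\nu$ of the branches at height $t$. Let $x$ be a node of height $t$ whose branch misses $X$. Recall that the node of $X$ nearest to any node lies on its path to $\mathcal A$ in $T$.

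If $x$ does not climb, its path can leave the branch only by a spoke, so $d_T(x,X)\ge R_t$. This gives (2). If an outpost lies in the branch of $x$ and all its ancestors of height less than $t$ climb, its path runs inside the branch for a distance $R_t$ to reach $x$. This gives (3). ∎

In both applications $R_K>2\beta D$. An outpost whose ancestors below the top all climb is then more than $2\beta D$ from $\mathcal A$ in $T$. Thus

$$\text{a fraction at most }\sum_{t<K}q_t\text{ of the outposts have }d_T(\cdot,\mathcal A)\le2\beta D.\tag{8}$$

**Theorem 5.1.** *For all $\alpha,\beta\ge1$ there are a network with at most $(2\alpha\beta)^{O(\beta^2)}$ nodes, which becomes a tree on deleting $\mathcal A$, and an attenuation function $h$ taking only the values $1,\frac12,0$, such that no spanning tree is $(\alpha,\beta)$-faithful for $h$.*

*Proof.* Take $e_t=1$, $K=\lceil2\beta D\rceil$ and $M=\lceil24\alpha K^2\rceil$. Then $2\beta D<R_K\le2K$ and $\nu\le1/(4K)$. With $\Lambda=16K$, put

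$$P_t=M^K\Lambda^{t+1},\qquad J=4\Lambda^K,\qquad P^*=4M^K\Lambda^K,$$

so that each outpost has population 1. Let $h$ equal 1 on $[0,1]$, $\frac12$ on $(1,2D]$, and 0 thereafter. Note that $h_\beta\le\frac12$ at distances of $D$ or more.

Suppose $T$ is faithful. In $N$, the cover of $Y_t$ is at least $\sum_{s\ge t}P_s+P^*/2$. An outpost outside a subtree is at distance at least $D$ from it, so Lemma 5.1(1) and (2) give

$$C_T(\alpha B_t,h_\beta)\le\sum_sP_s-\tfrac12(q_t-\nu)P_t+\tfrac12P^*+M^K.$$

Consequently

$$\tfrac12(q_t-\nu)P_t\le M^K+\sum_{s<t}P_s\le2P_t/\Lambda,$$

and so $q_t\le1/(2K)$ for every $t$.

At budget zero, $C_N(0,h)\ge P^*/2$. Every populated node is at distance at least $D$ from $\mathcal A$, and $\sum_tP_t<P^*/2$. By (8),

$$C_T(0,h_\beta)\le\tfrac12\Big(\sum_tP_t+P^*\sum_tq_t\Big)<P^*/2,$$

a contradiction. ∎

Thus completeness cannot be dropped from Theorem 3.1. When the tree must serve many service distances, the arcs may be allowed to lengthen with height. This reduces $K$ from order $\beta^2$ to order $\beta\log\beta$.

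**Theorem 5.2.** *Let $\beta\ge1$ and $K=\lceil(\beta+2)\ln(2\beta)\rceil$. There is a constant $C(\beta)$ with the following property. For every $\alpha\ge1$, some network with at most $(C(\beta)\alpha)^K$ nodes, which becomes a tree on deleting $\mathcal A$, has no spanning tree that is $(\alpha,\beta)$-faithful for all the functions $\mathbf 1_S$.*

*Proof.* Take $e_t=(1+1/D)^t$, so that $R_t=De_t>\beta e_t$. Since $\ln(1+1/D)>1/(\beta+2)$, we have $R_K>2\beta D$. Put

$$J=1,\qquad P^*=1,\qquad P_{K-1}=\tfrac1{10},\qquad P_{t-1}=P_t^3,\qquad M=\lceil3\alpha R_K/P_0^3\rceil.$$

Then $\nu\le P_0^3$. The number of nodes is as stated, because $R_K$ and $P_0$ depend only on $\beta$.

Suppose $T$ is faithful for all $\mathbf 1_S$. With $S=e_t$, the subtree $Y_t$ covers at least $\sum_{s\ge t}P_s$ in $N$. Since $\beta e_t<R_t$, Lemma 5.1(2) and (3) give

$$\sum_{s\ge t}P_s\ \le\ C_T(\alpha B_t,\mathbf 1_{\beta e_t})\ \le\ \sum_sP_s-(q_t-\nu)P_t+\nu+\sum_{s<t}q_s.$$

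We claim that $q_t\le P_t$ for all $t$. Assume this for smaller indices. Since $\sum_{s<t}P_s\le2P_t^3$,

$$q_tP_t\le2\nu+\sum_{s<t}(P_s+q_s)\le6P_t^3.$$

Thus $q_t\le6P_t^2\le P_t$, and the claim follows by induction.

Finally take budget zero and $S=2D$. The cover in $N$ is at least 1. By (8),

$$C_T(0,\mathbf 1_{2\beta D})\le\sum_t(P_t+q_t)\le4P_{K-1}<1,$$

a contradiction. ∎

**Corollary 5.1.** *Fix $\beta\ge1$, and put $K_1=\lceil(\beta+2)\ln(2\beta)\rceil$ and $K_2=\lfloor\beta/(96\cdot4^{\sqrt{\log\beta}})\rfloor$. As $n\to\infty$, with implied constants depending on $\beta$:*

*(1) $\alpha(n,\beta)=\Omega(n^{1/K_1})$;*

*(2) if $K_2\ge7$, then $\alpha(n,\beta)=O(n^{7/K_2}\log^2n)$.*

*Both exponents are $\beta^{-1+o(1)}$ as $\beta\to\infty$.*

*Proof.* For (1), apply Theorem 5.2 with $\alpha=n^{1/K_1}/C(\beta)$. For (2), apply Theorem 4.2 with $K=K_2$, noting that faithfulness is preserved when $\beta$ is increased. ∎

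## 6 Extensions

Theorem 3.1 may be applied to the complete network of shortest distances of any $N$. Constant factors are therefore always available for a given $h$ if an arc of the master plan may stand for a shortest route, with crossing routes kept separate. The loss found in section 5 arises from requiring routes to merge where they meet.

Next, consider computation. Lemma 2.1 uses optimal solutions of NP-hard problems, but these can be avoided. The rooted *quota problem* asks for a shortest anchored subtree whose nodes carry at least a given total prize. It has a polynomial time approximation algorithm with a constant ratio $\kappa$ (Johnson et al., 2000). We combine this with the greedy clustering argument of Charikar et al. (2001).

**Theorem 6.1.** *For integer lengths and populations, trees as in Theorems 3.1(2) and 4.2 can be found in polynomial time, with $\alpha$ and $\beta$ multiplied by absolute constants.*

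*Proof.* Given the $M$-sequence, the constructions of sections 3 and 4 take polynomial time, since the numbers of levels and relevant scales are polynomial in the input size. It is therefore enough to make Lemma 2.1 constructive, up to constant factors.

Let $0<S\le B$. Repeatedly choose a node $g$ whose ball of radius $2S$ contains the most unassigned population. Assign to $g$, as its prize, all unassigned population within $6S$. Stop when none is left.

We claim that some anchored subtree of length at most $17B$ has prize at least $C_N(B,\mathbf 1_S)$. Take an optimal solution $X$, and a maximal set of its nodes with pairwise distances at least $S$. There are at most $2B/S$ of these, and their balls of radius $2S$ contain all nodes covered by $X$. Call these balls *live*.

Follow the greedy steps in order. Whenever $g$ is assigned a node of a live ball, select $g$ and discard one live ball. If some live ball meets the $2S$-ball of $g$, discard it. Otherwise discard a live ball from which $g$ was assigned a node.

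At each such step, the unassigned population in the union of the live balls falls by at most the prize of $g$. In the first case the discarded ball lies within $6S$ of $g$. In the second case its unassigned population is at most that of the $2S$-ball of $g$, which lies outside all live balls and is assigned to $g$. Other steps cause no fall. The selected nodes thus have total prize at least $C_N(B,\mathbf 1_S)$. Each is within $8S$ of $X$, so joining them to $X$ costs at most $16B$. This proves the claim.

By binary search, find an integer quota for which the approximation algorithm returns length at most $17\kappa B$, while for the next integer it does not. By the claim this quota is at least $C_N(B,\mathbf 1_S)$, and the subtree returned has at least that population within $6S$. Direct cover is handled by the same search, with populations as prizes and length limit $2\kappa B$. Lemma 2.1 follows constructively, with $O(W)$ in place of $W$ and $12S$ in place of $2S$. ∎

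## 7 Conclusion

We have measured the loss incurred by assuming that the network underlying an anchored covering tree problem is a tree. For complete networks obeying the triangle inequality, and any one attenuation function, the whole frontier is preserved up to constant factors in cost and distance. No attempt has been made to optimize these constants. For general networks no such constants exist. A tree serving all service distances with a fixed distance factor $\beta$ has a worst-case cost factor whose exponent, as a power of $n$, is $\beta^{-1+o(1)}$ as $\beta\to\infty$.

Three matters are not settled here. When $\alpha=\log^4n$, Theorems 4.2 and 5.1 place the best $\beta$ for a tree serving all $h$ only between $\Omega(\sqrt{\log n/\log\log n})$ and $(\log n)^{1+o(1)}$. We do not know whether constants suffice in general networks for a single service distance $S>0$ given in advance. Finally, the lower bounds use widely differing populations and the requirement that no cover be lost, so it would be of interest to know what is possible when a small fraction of the cover may be given up.
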